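\documentclass[12pt]{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{as}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title[Nonexistence results for Isaacs equations]
{Nonexistence results for Isaacs equations with almost Lipschitz diffusion in dimension four and higher}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2010]{35K15, 35K58, 35A01, 35B60, 91A23}
\keywords{Cauchy problem, Isaacs equation, nonexistence, Osgood condition, unique continuation}

\begin{abstract}
We ask how far the growth conditions in existence theorems for Isaacs equations with uncontrolled nondegenerate diffusion can be relaxed, if nothing is required of the solution at infinity. For $N\ge4$ and every concave modulus of continuity which fails the Osgood condition, we construct a time independent diffusion matrix, arbitrarily close to the identity in that modulus, whose Kolmogorov equation has no classical solution, of any sign or growth, for some smooth terminal data growing barely faster than every Gaussian. For Gaussian data, linearly growing drift and quadratically growing discount rate, the example gives the exact critical time horizon. The condition on the modulus is optimal: if the diffusion matrix is locally H\"older and Osgood continuous and the other data are locally Lipschitz, a solution exists without any growth condition.
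\end{abstract}

\maketitle

\section{Introduction}

This paper is about the existence of a classical solution ($u\in\mathcal C^{2,1}(\R^N\times[0,T))\cap\mathcal C(\R^N\times[0,T])$) to the problem
\begin{equation}\label{isaacs}
\begin{cases}
u_t+\tfrac12\Tr(aD_x^2u)+\max\limits_{\delta\in D}\min\limits_{\eta\in\Gamma}\bigl(i\cdot D_xu+hu+f\bigr)=0 &\text{in }\R^N\times[0,T),\\
u(\cdot,T)=\beta &\text{in }\R^N.
\end{cases}
\end{equation}
Here $D$ and $\Gamma$ are compact sets, $a=a(x,t)$ is a positive definite matrix, and $i,h,f$ are functions of $(x,t,\delta,\eta)$. No sign or growth condition is imposed on $u$.

Zawisza \cite[Theorem 3.3]{Z}, extending Rubio \cite{Ru}, solved \eqref{isaacs} for locally Lipschitz data when $a$ is bounded and uniformly elliptic, $i$ and $h$ grow linearly, and $f$ and $\beta$ grow exponentially. We want to know where such theorems end. Suppose that $A,B,K\ge0$ and that, as $|x|\to\infty$, uniformly in the other variables,
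\begin{equation}\label{growth}
\begin{gathered}
|a|\le1+o(1),\qquad x\cdot i\le(B+o(1))|x|^2,\\
h\le(K+o(1))|x|^2,\qquad |f|+|\beta|\le e^{(A+o(1))|x|^2},
\end{gathered}
\end{equation}
where $|a|$ is the operator norm. After rescaling $x$, the setting of \cite{Z} falls under $A=K=0$. Gaussian barriers, in the tradition of Tychonoff \cite{Ty} and of Aronson and Besala \cite{AB}, produce a solution as long as $T$ is less than
\[
T^*=T^*(A,B,K):=\int_A^\infty\frac{dq}{2q^2+2Bq+K}.
\]

The familiar examples of a finite horizon concern a prescribed class of solutions. For the heat equation with $\beta=e^{A|x|^2}$, Widder's theorem \cite{W} excludes nonnegative solutions when $T>1/(2A)$. Da Lio and Ley \cite{DL} study Bellman--Isaacs equations in the class of quadratic growth. Such results leave open whether some other solution exists, and for Lipschitz $a$ we will see that one always does. We are not aware of an earlier linear uniformly parabolic Cauchy problem, with H\"older coefficients and smooth data, which has no solution at all.

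Our main result, Theorem \ref{main}, provides one. By a \emph{modulus} we mean a continuous, concave, strictly increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. It is an \emph{Osgood modulus} if $\int_0^1dr/\omega(r)=\infty$. For $N\ge4$ and any other modulus, for instance $r\log^{p}(1/r)$ near zero with $p>1$, we find $a=a(x)$, as close to the identity in this modulus as we wish, such that
\[
u_t+\tfrac12\Tr(a(x)D_x^2u)=0,\qquad u(\cdot,T)=\beta
\]
has no solution for some smooth $0\le\beta\le e^{A|x|^2}$ and all $T>1/(2A)$. With drift and discounting the same happens for $T>T^*$. Two existence theorems show that neither the horizon nor the modulus can be improved. The outcome is Corollary \ref{final}:
\begin{quote}
\emph{Let $N\ge4$. All problems \eqref{isaacs} with growth \eqref{growth}, locally Lipschitz $i,h,f,\beta$, and a locally H\"older matrix $a$ with local modulus $\omega$ are solvable if and only if $T<T^*$ or $\omega$ is an Osgood modulus.}
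\end{quote}
The existence theorems hold in every dimension. We do not treat nonexistence for $N\le3$.

The link between global solvability, Runge approximation and unique continuation goes back to Malgrange \cite{Mal}. Runge theorems were proved by Jones \cite{Jo} for the heat equation, and by Enciso et al.\ \cite{EGP} for linear parabolic equations whose coefficients have more than two derivatives in $x$. The failure of elliptic unique continuation below Lipschitz regularity is due to Pli\'s \cite{P} and Miller \cite{Mi}. Mandache \cite{Man} reached non-Osgood moduli, and Filonov \cite{Fi} found a divergence form operator with a compactly supported eigenfunction; see also Krymskii et al.\ \cite{KLP}. In the opposite direction, Jeznach \cite{Je} proved elliptic unique continuation for Osgood moduli under mild extra hypotheses, and Del Santo and Prizzi \cite{DP} found the same threshold for backward uniqueness.

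A compactly supported eigenfunction does not by itself obstruct the Cauchy problem. We use one as the cross-section of a long closed tube. A signed average of $u$ over the cross-section then solves a one dimensional equation on a circle, so it is determined by the data, whatever $u$ does at infinity. Infinitely many disjoint tubes pass through one ball, and they force $u$ to be unbounded there.

The cross-section is built in Section 2 and the example in Section 3. In Section 4 we return to the Isaacs equation and prove the matching existence results.

\section{Compactly supported eigenfunctions}

In this section and the next one we work under the following condition.

\begin{as}\label{as1}
$N\ge4$ and $\omega$ is a modulus with $\int_0^1dr/\omega(r)<\infty$.
\end{as}

We write
\[
\|g\|_\omega:=\sup|g|+\sup_{x\ne\bar x}\frac{|g(x)-g(\bar x)|}{\omega(|x-\bar x|)}.
\]
Replacing $\omega$ by $\min(\omega,\sqrt r)$ preserves the assumption and increases the norm. So we may assume that $\|\cdot\|_\omega$ dominates the $\mathcal C^{1/2}$ norm. Let $d:=N-2$ and $\T:=\R/2\pi\mathbb Z$. Throughout the paper $\chi$ is a smooth nondecreasing function equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$.

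The first lemma uses the switching of modes introduced by Pli\'s \cite{P}. Unlike in \cite{Fi}, we need a small perturbation of the Laplacian and, eventually, an adjoint eigenfunction for an operator in nondivergence form.

\begin{lem}\label{modes}
Let $0<\varrho<1$ and $\varepsilon>0$. There are $\lambda>0$, a function $\gamma=\gamma(|y|)$, a smooth vector field $b$ and smooth functions $c$ and $\varphi\not\equiv0$ of $(y,z)\in\R^d\times\T$ such that $\gamma-1$, $b$, $c$, $\varphi$ vanish for $|y|\ge\varrho$,
\[
\|\gamma-1\|_\omega+\|b\|_{\mathcal C^1}+\|c\|_{\mathcal C^1}\le\varepsilon,
\]
and
\begin{equation}\label{eigen}
\Delta_y\varphi+\gamma\varphi_{zz}-\dv(b\varphi)+c\varphi+\lambda\varphi=0.
\end{equation}
\end{lem}

\begin{proof}
Put $r=|y|$. The construction depends on a large even integer $J$, and $j$ runs over the integers $j\ge J$. Constants do not depend on $j$ or $J$. The symbol $o(\cdot)$ refers to $J\to\infty$, uniformly in $j$.

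{\bf Step 1} (the coefficient). Fix $0<\vartheta<1/2$ and a smooth function $\gamma_0(r)\in[1-\vartheta,1]$, equal to $1-\vartheta$ for $r\le\varrho/8$ and to $1$ for $r\ge\varrho/4$, such that $\|\gamma_0-1\|_\omega\le\varepsilon/4$. For a constant $M$ let
\[
\ell_j:=\omega^{-1}(M/j)+3j^{-2},\qquad r_J:=\varrho/2,\qquad r_{j+1}:=r_j+\ell_j.
\]
At most $M/\omega(r)$ indices satisfy $\omega^{-1}(M/j)>r$. Integrating in $r$ gives $\sum\ell_j<\infty$. Hence $r_\infty:=\lim r_j<\varrho$ for large $J$, and $\ell_j=o(1/j)$ because $\ell_j$ decreases.

Set $\tau_J:=0$ and $\tau_j:=(-1)^{j+1}12/j$ for $j>J$. Define
\[
\gamma_1(r):=\tau_j+(\tau_{j+1}-\tau_j)\chi\bigl((r-r_j)/\ell_j\bigr),\qquad r_j\le r\le r_{j+1},
\]
and $\gamma_1:=0$ outside $[r_J,r_\infty)$. On $[r_j,r_{j+1}]$ we have $|\gamma_1'|\le C/(j\ell_j)\le Cj$. Since $1/j\le\omega(\ell_j)/M$ and $\omega$ is concave,
\[
|\gamma_1(r)-\gamma_1(r')|\le CM^{-1}\omega(|r-r'|)
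\]
with an absolute $C$, both when $r,r'$ lie in one such interval and when they are two of the points $r_J,r_{J+1},\dots,r_\infty$. The general case follows by splitting $[r,r']$ into three pieces. We fix $M$ so that $\gamma:=\gamma_0+\gamma_1$ satisfies $\|\gamma-1\|_\omega\le\varepsilon/2$ for large $J$. For large $J$ we also have $\gamma\ge1-\vartheta$.

For $j>J$ the intervals $Z_j:=[r_j-j^{-2},r_j+j^{-2}]$ are disjoint, and $\gamma_1=\tau_j$ on $Z_j$. Let $I_j:=Z_j\cup[r_j,r_{j+1}]\cup Z_{j+1}$, with $Z_J:=\emptyset$.

{\bf Step 2} (the modes). Let $k_J:=\lceil J^4/\sqrt\vartheta\rceil$. Let $\lambda$ be the lowest eigenvalue of $-\Delta_y+k_J^2\gamma$ in the ball $\{r<\max I_J\}$ with the boundary condition
\begin{equation}\label{robin}
\partial_rg+k_J(\vartheta+\tau_{J+1})^{1/2}g=0.
\end{equation}
Its eigenfunction $g_J$ is smooth, radial and positive on the closed ball. The Rayleigh quotient, with a test function supported in $\{r<\varrho/8\}$, gives $0\le\lambda-(1-\vartheta)k_J^2\le C$. Thus $0<\lambda\le CJ^8$ and $k_J^2-\lambda=J^8+O(J^4)$.

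For even $j>J$ put $k_j:=\lceil(j^8+\lambda)^{1/2}\rceil$. For all even $j$ let
\[
Y_j:=\cos k_jz,\qquad \Xi_j^2:=\gamma k_j^2-\lambda.
\]
For odd $j$ choose an integer $n$ such that $k_j^2:=n(n+d-2)$ satisfies $k_j^2/r_j^2-\lambda=j^8+O(j^4)$. Let $Y_j(y/|y|)$ be the zonal spherical harmonic of degree $n$ which equals $1$ at its pole, and put $\Xi_j^2:=k_j^2/r^2-\lambda$. In both cases $\varphi_j:=g_j(r)Y_j$ is annihilated by $\Delta_y+\gamma\partial_z^2+\lambda$ if
\begin{equation}\label{ode}
g_j''+(d-1)r^{-1}g_j'=\Xi_j^2g_j,
\end{equation}
and $g_J$ solves this equation. Moreover,
\begin{equation}\label{nondeg}
|Y_j|\le1,\qquad |Y_j|+|DY_j|\ge j^{-C}\qquad\text{for }r\in I_j.
\end{equation}
For even $j$ this is clear. For odd $j$ write $Y_j=p(\theta)$, where $\theta$ is the polar angle; by parity we may take $\theta\le\pi/2$. From $p''+(d-2)p'\cot\theta+k_j^2p=0$ we see that $\mathcal E:=p^2+p'^2/k_j^2$ is nonincreasing and $\mathcal E\sin^{2(d-2)}\theta$ is nondecreasing. The first fact gives $\mathcal E\le1$, so $p\ge1/2$ on $[0,1/(2k_j)]$. The second then gives \eqref{nondeg}.

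{\bf Step 3} (decay rates). On $I_j$ we have
\begin{align*}
\Xi_j^2&=j^8+O(j^4+j^8\ell_j)=j^8+o(j^7)&&(j\text{ odd}),\\
\Xi_j^2&=j^8+\gamma_1k_j^2+O(j^4),\quad j^8\le k_j^2\le Cj^8&&(j\text{ even}).
\end{align*}
Hence $\Xi_j=j^4+O(j^3)$ and $|\Xi_j'|\le Cj^5$ there. In terms of $\nu_j:=-g_j'/g_j$, equation \eqref{ode} reads
\[
\nu_j'=\nu_j^2-\Xi_j^2-(d-1)\nu_j/r.
\]
For $j>J$ we solve it backwards, starting from $\nu_j=\Xi_j$ at $\max I_j$. For $j=J$, condition \eqref{robin} gives $\nu_J=\Xi_J+O(1)$ at that point. If $C_1$ is large, then $(\nu_j-\Xi_j)'$ has the sign $\pm$ wherever $\nu_j-\Xi_j=\pm C_1j$. Therefore $\nu_j$ exists on all of $I_j$ and $|\nu_j-\Xi_j|\le C_1j$.

Up to errors $o(j^3)$, we obtain on $Z_j$
\begin{align*}
\nu_{j-1}&=j^4-4j^3,&\nu_j&\le j^4-6j^3&&(j\text{ even}),\\
\nu_{j-1}&\ge j^4+2j^3,&\nu_j&=j^4&&(j\text{ odd}).
\end{align*}
So $\nu_{j-1}-\nu_j\ge j^3$ on $Z_j$. Normalize $g_j(r_j)=g_{j-1}(r_j)$, and let $Z_j^-$ and $Z_j^+$ be the first and the last quarter of $Z_j$. Then
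\begin{equation}\label{dominate}
g_j\le e^{-j/2}g_{j-1}\ \text{ on }Z_j^-,\qquad g_{j-1}\le e^{-j/2}g_j\ \text{ on }Z_j^+.
\end{equation}
Since $\nu_j\ell_j\ge j^2$, for $j>J$ we also have
\begin{equation}\label{decay}
\sup_{I_j}g_j\le g_{j-1}(r_{j-1})\le g_J(r_J)\exp\Bigl(-\sum_{l=J}^{j-2}l^2\Bigr).
\end{equation}
Finally, \eqref{ode}, the bounds $|\gamma^{(m)}|\le C_mj^{2m}$ on $I_j$, and Bernstein's inequality for $Y_j$ give
\begin{equation}\label{deriv}
|D^m\varphi_j|\le C_mj^{C_m}g_j\qquad\text{for }r\in I_j,\ m\ge0.
\end{equation}

{\bf Step 4} (gluing). Using rescaled copies of $\chi$, take cutoffs $\chi_j(r)$ which rise from $0$ to $1$ inside $Z_j^-$ and return to $0$ inside $Z_{j+1}^+$. The first one, $\chi_J$, equals $1$ everywhere to the left of $Z_{J+1}^+$. Put $\varphi:=\sum_j\chi_j\varphi_j$. By \eqref{decay} and \eqref{deriv}, all derivatives of $\varphi$ tend to zero as $r\uparrow r_\infty$, so $\varphi$ is smooth.

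The error $F:=(\Delta_y+\gamma\partial_z^2+\lambda)\varphi$ vanishes outside the middle thirds of the intervals $Z_j^\pm$. On $Z_j^\pm$ let $g:=\max(g_{j-1},g_j)$. Only the smaller mode is cut off there, so \eqref{nondeg}, \eqref{dominate} and \eqref{deriv} yield
\[
|D^mF|\le C_mj^{C_m}e^{-j/2}g,\quad |D^m\varphi|\le C_mj^{C_m}g,\quad |\varphi|+|D\varphi|\ge j^{-C}g.
\]
On these intervals define
\[
b:=\frac{F\,D\varphi}{\varphi^2+|D\varphi|^2},\qquad c:=\dv b-\frac{F\varphi}{\varphi^2+|D\varphi|^2},
\]
and put $b=0$, $c=0$ elsewhere. Then $\dv(b\varphi)-c\varphi=F$, which is \eqref{eigen}. The derivatives of order $m$ of $b$ and $c$ on $Z_j^\pm$ are at most $C_mj^{C_m}e^{-j/2}$. Hence $b,c$ are smooth, and their $\mathcal C^1$ norms tend to zero as $J\to\infty$.
\end{proof}

Next we remove $c$ by dividing by a positive solution, and $b$ by using solutions as coordinates, as in Zvonkin \cite{Zv}. We keep one small first order term, which will match the curvature of the tube. Let $U_\varrho\subset\R^{N-1}$ be the open $\varrho$-neighbourhood of the unit circle in the $(\xi_1,\xi_2)$-plane.

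\begin{prop}\label{section}
For all $\varrho,\varepsilon>0$ there are $\lambda,\bar R>0$ with the following property. For every $R\ge\bar R$ there are a symmetric matrix function $\alpha$ on $\R^{N-1}$ and a signed measure $\mu$ of total variation $1$ such that $\alpha-I$ and $\mu$ have compact support in $U_\varrho$, $\|\alpha-I\|_\omega\le\varepsilon$, and
\begin{equation}\label{identity}
\int\Bigl(\Tr(\alpha D^2v)+\frac{R+\xi_{N-1}}{R^2}\,v_{\xi_{N-1}}+\lambda v\Bigr)d\mu=0,\qquad v\in\mathcal C^2(U_\varrho).
\end{equation}
\end{prop}

\begin{proof}
It suffices to treat small $\varrho$, with $U_{3\varrho}$ in place of $U_\varrho$. Apply Lemma \ref{modes} with parameters $\varrho,\varepsilon'$, and put
\[
\mathcal L:=\Delta_y+\gamma\partial_z^2+b\cdot D+c\qquad\text{on }\mathcal M:=\{|y|\le1\}\times\T.
\]
Since $\gamma$ does not depend on $z$, \eqref{eigen} gives
\begin{equation}\label{adjoint}
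\int_{\mathcal M}\varphi\,(\mathcal L+\lambda)\psi=0,\qquad\psi\in\mathcal C^2(\mathcal M).
\end{equation}
The map $\Psi^0:=(e^{y_1}\cos z,e^{y_1}\sin z,y_2,\dots,y_d)$ embeds $\mathcal M$ in $\R^{N-1}$ and has harmonic components. Consider the Dirichlet problems
\[
\mathcal L\psi_l=0\quad(0\le l\le N-2),\qquad \mathcal L\psi_{N-1}=R^{-2}(R\psi_0+\psi_{N-1}),
\]
with $(\psi_0,\dots,\psi_{N-1})=(1,\Psi^0)$ on $\partial\mathcal M$. As $\varepsilon'+1/R\to0$, the operators $\mathcal L$ and $\mathcal L-R^{-2}$ converge to the Laplacian in the norm of operators from $\mathcal C^{2+1/2}$ to $\mathcal C^{1/2}$. So these problems are solvable, and the solutions converge to $(1,\Psi^0)$ in $\mathcal C^{2+1/2}$. Thus for small $\varepsilon'+1/R$ we have $\psi_0>0$, and
\[
\Psi:=(\psi_1,\dots,\psi_{N-1})/\psi_0
\]
is an embedding, $\mathcal C^2$ close to $\Psi^0$. Its image contains $U_{1/4}$, and it maps $\{|y|\le\varrho\}$ into $U_{2\varrho}$.

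The lower order coefficients of an operator are determined by its action on $1$ and on the coordinates. Therefore
\[
\psi_0^{-1}\mathcal L(\psi_0\,v\circ\Psi)=\Bigl(\Tr\bigl((\alpha_1+\alpha_2)D^2v\bigr)+\frac{R+\xi_{N-1}}{R^2}\,v_{\xi_{N-1}}\Bigr)\circ\Psi,
\]
where $\alpha_1\circ\Psi=D\Psi\,D\Psi^T$ and $\alpha_2\circ\Psi=(\gamma-1)\Psi_z\Psi_z^T$. Let $\mu$ be the normalized image of $\psi_0\varphi\,dy\,dz$ under $\Psi$. Put $\alpha:=I+\zeta(\alpha_1+\alpha_2-I)$, where $\zeta\in\mathcal C_c^\infty(U_{3\varrho};[0,1])$ equals $1$ on $U_{2\varrho}$ and $|D\zeta|\le2/\varrho$. Then \eqref{identity} follows from \eqref{adjoint}.

The matrix $D\Psi^0$ is orthogonal at $y=0$. Hence, once $\varepsilon'+1/R$ is small, $\zeta(\alpha_1-I)$ is bounded by $C\varrho$ and has Lipschitz constant $C$, with $C$ independent of $\varrho$. By concavity of $\omega$,
\[
\|\alpha-I\|_\omega\le C\bigl(\varrho+\varrho/\omega(\varrho)\bigr)+C_\varrho\varepsilon'.
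\]
Now $\varrho/\omega(\varrho)\le\int_0^\varrho dr/\omega(r)\to0$. We choose first $\varrho$, and then $\varepsilon'$ and $\bar R$. The number $\lambda$ comes from Lemma \ref{modes} and does not depend on $R$.
\end{proof}

\section{Nonexistence results}

\begin{thm}\label{main}
Under Assumption \ref{as1}, for every $0<\varepsilon<1$ there is a symmetric matrix function $a$ on $\R^N$ with $\|a-I\|_\omega\le\varepsilon$ and $a(x)\to I$ as $|x|\to\infty$, for which the problem
\begin{equation}\label{linear}
u_t+\tfrac12\Tr(a(x)D_x^2u)+i(x)\cdot D_xu+h(x)u=0,\qquad u(\cdot,T)=\beta
\end{equation}
has the following properties.
\begin{enumerate}
\item For all $A,B,K\ge0$ there are smooth $i,h,\beta$ with
\[
|i|\le B|x|,\qquad0\le h\le K|x|^2,\qquad0\le\beta\le e^{A|x|^2},
\]
such that \eqref{linear} has no classical solution for any $T>T^*(A,B,K)$.
\item If $\Phi$ is nondecreasing and $\Phi(r)/r^2\to\infty$ as $r\to\infty$, there is a smooth $\beta$ with $0\le\beta\le e^{\Phi(|x|)}$ such that \eqref{linear} with $i=0$, $h=0$ has no classical solution for any $T>0$.
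\end{enumerate}
\end{thm}

\begin{proof}
{\bf Step 1} (the tubes). For $n\ge1$ apply Proposition \ref{section} with $\varrho_n:=1/(16n^2)$ and $\varepsilon_n:=2^{-n}\varepsilon'$. It gives $\lambda_n$ and $\bar R_n$. Put $L_n:=n^2+\lambda_n+4$ and choose
\[
R_n\ge\max(\bar R_n,\,L_n^2,\,1/\varepsilon_n,\,R_{n-1}+1),\qquad R_0:=0.
\]
Let $\alpha_n,\mu_n$ correspond to $R=R_n$. For $\xi\in U_{2\varrho_n}$ and $w\in\R$ define
\begin{multline*}
X_n(\xi,w):=\Bigl(\xi_1,\dots,\xi_{N-2},\ (R_n+\xi_{N-1})\cos\frac w{R_n}-R_n-\frac1n,\\ (R_n+\xi_{N-1})\sin\frac w{R_n}\Bigr).
\end{multline*}
We call the image of $X_n$ the $n$th tube. On it, $(\xi,w\bmod2\pi R_n)$ are smooth coordinates.

In the plane of the last two variables, the $n$th tube lies within $2\varrho_n$ of the circle with centre $(-R_n-1/n,0)$ and radius $R_n$. These circles are nested. For $m>n$ the distance between the $n$th and the $m$th is $1/n-1/m>2\varrho_n+2\varrho_m$, so the tubes are disjoint. We also have
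\begin{equation}\label{position}
|X_n(\xi,0)|\le3,\qquad |X_n(\xi,w)|\ge w-1\quad\text{for }0\le w\le L_n+2.
\end{equation}
The second bound follows from the last coordinate and $R_n\ge L_n^2$.

Let $\zeta_n\in\mathcal C_c^\infty(U_{2\varrho_n};[0,1])$ equal $1$ on $U_{\varrho_n}$, with $|D\zeta_n|\le2/\varrho_n$. Let $O_n(w)$ be the rotation by the angle $w/R_n$ in the last two variables. Define
\[
a(X_n(\xi,w)):=O_n(w)\diag\bigl(\alpha_n(\xi),\,(1+\zeta_n(\xi)\xi_{N-1}/R_n)^2\bigr)O_n(w)^T,
\]
and $a:=I$ outside the tubes. The $n$th tube contributes to $a-I$ a compactly supported term whose $\|\cdot\|_\omega$ norm is at most $C(\varepsilon_n+1/R_n)\le2C\varepsilon_n$. So $a\to I$ at infinity, and $\|a-I\|_\omega\le\varepsilon$ if $\varepsilon'$ is small.

For $u\in\mathcal C^2(\R^N)$, $\tilde u:=u\circ X_n$ and $\xi\in U_{\varrho_n}$, the chain rule gives
\[
\Tr(aD_x^2u)\circ X_n=\Tr(\alpha_nD_\xi^2\tilde u)+\frac{R_n+\xi_{N-1}}{R_n^2}\,\tilde u_{\xi_{N-1}}+\tilde u_{ww}.
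\]
By \eqref{identity},
\begin{equation}\label{closed}
\int\Tr(aD_x^2u)\circ X_n\,d\mu_n(\xi)=(\partial_w^2-\lambda_n)\int u\circ X_n\,d\mu_n(\xi).
\end{equation}
Taking $v=1$ in \eqref{identity} shows that $\mu_n$ has total mass zero, so its positive part has mass $1/2$. We can thus fix $g_n\in\mathcal C_c^\infty(U_{\varrho_n};[0,1])$ with $\int g_n\,d\mu_n\ge1/4$.

{\bf Step 2} (the data). Let $\chi_n$ be smooth, with values in $[0,1]$, supported in $[n+2,L_n+2]$ and equal to $1$ on $[n+3,L_n+1]$. Put $p_n(w):=(w-2)\chi_n(w)$, and extend both functions $2\pi R_n$-periodically. In the $n$th tube set
\begin{equation}\label{data}
i:=B\zeta_np_n\,\partial_wX_n,\qquad h:=K\zeta_np_n^2,\qquad\beta:=g_n\chi_ne^{Ap_n^2},
\end{equation}
and let $i,h,\beta$ vanish outside the tubes. By \eqref{position}, the $n$th pieces are supported in $\{|x|\ge n\}$, so $i,h,\beta$ are smooth. The required bounds follow from \eqref{position} and $|\partial_wX_n|\le1+1/R_n$.

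Suppose that $u$ is a classical solution to \eqref{linear}, and let
\[
V_n(w,t):=\int u(X_n(\xi,w),t)\,d\mu_n(\xi).
\]
By \eqref{position},
\begin{equation}\label{bounded}
\sup_n|V_n(0,0)|\le\max_{|x|\le3}|u(x,0)|<\infty.
\end{equation}
By \eqref{closed}, $V_n$ solves
\[
V_t+\tfrac12V_{ww}+Bp_nV_w+\bigl(Kp_n^2-\tfrac12\lambda_n\bigr)V=0.
\]
It is continuous up to $t=T$ and periodic in $w$, hence bounded. So the Feynman--Kac formula applies, regardless of the growth of $u$. It gives
\begin{equation}\label{FK}
V_n(0,0)\ge\tfrac14e^{-\lambda_nT/2}\,\mathbb E\Bigl[\chi_n(Y_T)\exp\Bigl(Ap_n(Y_T)^2+K\int_0^Tp_n(Y_t)^2dt\Bigr)\Bigr],
\end{equation}
where $dY_t=Bp_n(Y_t)dt+dW_t$, $Y_0=0$, and $W$ is a Brownian motion. To prove (1), it remains to show that the right hand side tends to infinity when $T>T^*$.

{\bf Step 3} (the lower bound). Let $T>T^*$; in particular $A+K>0$. We claim that some Lipschitz path $y:[0,T]\to[0,1]$ with $y(0)=0$, $y(T)=1$ satisfies
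\[
\mathcal J:=A+\int_0^T\Bigl(Ky^2-\tfrac12(\dot y-By)^2\Bigr)dt>0.
\]
Take $T^*/T<\theta<1$. Since $T^*(\theta A,B,\theta K)\le T^*/\theta<T$, the solution to
\[
-\dot q=2q^2+2Bq+\theta K,\qquad q(T)=\theta A
\]
blows up backwards at some $t_0>0$. The equation for $1/q$ shows that $2q=(t-t_0)^{-1}+O(1)$ on $(t_0,T]$. Solve $\dot y=(2q+B)y$, $y(T)=1$ on this interval. Then $y$ is comparable to $t-t_0$ and $\dot y$ is bounded, and we put $y=0$ on $[0,t_0]$. Integrating
\[
\frac d{dt}(qy^2)=\tfrac12(\dot y-By)^2-\theta Ky^2
\]
over $(t_0,T]$ gives $\mathcal J=(1-\theta)(A+K\int_0^Ty^2dt)>0$, as claimed.

Let $Z_t:=L_ny(t)+W_t$ and $\upsilon_t:=L_n\dot y(t)-Bp_n(Z_t)$, so that $|\upsilon_t|\le CL_n$. By Girsanov's theorem, the expectation in \eqref{FK} equals
\[
\mathbb E\Bigl[\chi_n(Z_T)\exp\Bigl(Ap_n(Z_T)^2+\int_0^T\bigl(Kp_n(Z_t)^2-\tfrac12\upsilon_t^2\bigr)dt-\int_0^T\upsilon_t\,dW_t\Bigr)\Bigr].
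\]
On the event $\{\sup_{t\le T}|W_t|\le1\}$ we have $\chi_n(Z_T)=1$ and $|p_n(Z_t)-L_ny(t)|\le n+4$. There the exponent equals $\mathcal JL_n^2+O(nL_n)-\int\upsilon\,dW$. The event has a positive probability independent of $n$, and $\mathbb E|\int\upsilon\,dW|\le CL_n$. By Jensen's inequality conditioned on this event, the logarithm of the right hand side of \eqref{FK} is at least
\[
\mathcal JL_n^2-CnL_n-\lambda_nT/2.
\]
As $L_n\ge n^2+\lambda_n$, this tends to infinity, contrary to \eqref{bounded}.

{\bf Step 4} (proof of (2)). In the $n$th tube take
\[
\beta:=g_n(\xi)\,\chi(2-|w-L_n|)\,e^{\Phi(L_n-3)},\qquad0\le w<2\pi R_n.
\]
By \eqref{position}, $\beta$ is smooth and $\beta\le e^{\Phi(|x|)}$. As in Step 2, a solution would satisfy
\[
V_n(0,0)\ge\tfrac14e^{\Phi(L_n-3)-\lambda_nT/2}\,\mathbb P(|W_T-L_n|\le1)\to\infty,
\]
which again contradicts \eqref{bounded}.
\end{proof}

\section{Isaacs equation}

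We now show that Theorem \ref{main} is sharp. In this section $N\ge1$ is arbitrary, and Assumption \ref{as1} is replaced by local conditions.

\begin{as}\label{as2}\text{ }
\begin{itemize}
\item[{\bf A1)}] The matrix $a$ is symmetric, positive definite at every point, and H\"older continuous on compact subsets of $\R^N\times[0,T]$.
\item[{\bf A2)}] The functions $i,h,f$ are continuous. They are Lipschitz in $(x,t)$ on compact sets, uniformly in $(\delta,\eta)$.
\item[{\bf A3)}] The function $\beta$ is locally Lipschitz.
\end{itemize}
\end{as}

In the existence proofs we reverse time and write \eqref{isaacs} as
\[
Pu:=u_t-\tfrac12\Tr(aD_x^2u)=H(D_xu,u,x,t),\qquad u(\cdot,0)=\beta.
\]
On each cylinder $Q_R:=\{|x|<R\}\times(0,T)$, the Hamiltonian $H$ is globally Lipschitz in its first two arguments.

We first subtract the initial value. Take a locally finite smooth partition of unity $\{\theta_j\}$, and cutoffs $0\le\tilde\theta_j\le1$ which equal $1$ on $\operatorname{supp}\theta_j$ and have supports of diameter at most $1$. Let $z_j$ be the bounded solution to the homogeneous linear equation with matrix $\tilde\theta_ja+(1-\tilde\theta_j)I$ and initial value $\tilde\theta_j\beta$. The fundamental solution has integral one and satisfies Gaussian gradient bounds \cite[Chapter 1]{Fr}. Since $\tilde\theta_j\beta$ is Lipschitz, $D_xz_j$ is therefore bounded. Thus $z:=\sum\theta_jz_j$ satisfies
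\[
z(\cdot,0)=\beta,\qquad|z(x,t)|\le\sup_{|y-x|\le1}|\beta(y)|,
\]
and $D_xz$, $Pz$ are bounded on each $Q_R$. The equation for $v=u-z$ is
\[
\N v:=Pv-G(D_xv,v,x,t)=0,\qquad v(\cdot,0)=0,
\]
where $G(p,v,\cdot):=H(p+D_xz,v+z,\cdot)-Pz$. We call $v\in W^{2,1}_2(Q_R)$ with these two properties a \emph{solution on $Q_R$}.

We use two standard consequences of the linear $L^r$ and Schauder theory \cite[Chapter IV]{LSU}, for $2\le r<\infty$.
\begin{itemize}
\item[(a)] Let $\tilde G(p,v,x,t)$ be measurable and Lipschitz in $(p,v)$, with $\tilde G(0,0,\cdot)\in L^r(Q_R)$. Then $Pv=\tilde G(D_xv,v,\cdot)$ has a solution which vanishes on the parabolic boundary of $Q_R$ and satisfies $\|v\|_{W^{2,1}_r}\le C\|\tilde G(0,0,\cdot)\|_{L^r}$. The constant depends on $\tilde G$ only through its Lipschitz constant.
\item[(b)] A solution $v$ on $Q_{R'}$, $R'>R$, satisfies $\|v\|_{W^{2,1}_r(Q_R)}\le C(1+\|v\|_{L^2(Q_{R'})})$. Moreover, $z+v$ is a classical solution for $|x|<R$, $0<t\le T$, and is continuous up to $t=0$.
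\end{itemize}
Fact (a) follows from the linear Dirichlet problem by contraction with an exponential weight in time. For (b), extend $v$ by zero to $t<0$, iterate the interior estimates for $|Pv|\le C(1+|v|+|D_xv|)$, and apply interior Schauder regularity to $z+v$.

The first existence result is the classical barrier argument.

\begin{thm}\label{short}
Under Assumption \ref{as2} and \eqref{growth}, problem \eqref{isaacs} has a classical solution if $T<T^*(A,B,K)$.
\end{thm}

\begin{proof}
For small $\epsilon>0$, the solution to
\[
\dot q=(2+\epsilon)q^2+(2B+\epsilon)q+K+\epsilon,\qquad q(0)=A+\epsilon
\]
is finite on $[0,T]$. Put $\Theta:=M\exp(Mt+q(t)|x|^2)$. For large $M$, \eqref{growth} gives $\Theta\ge|f|+|z|$ and, for all controls,
\[
\frac{P\Theta-i\cdot D_x\Theta-h\Theta}{\Theta}=M+\dot q|x|^2-2q^2ax\cdot x-q\Tr a-2q\,x\cdot i-h\ge1.
\]
So $\Theta$ is a supersolution and $-\Theta$ is a subsolution. Let $v_n$ be the solution on $Q_n$ given by (a) with $r>N+2$. By the comparison principle, $|z+v_n|\le\Theta$. By (b), a subsequence converges on every $Q_R$, weakly in $W^{2,1}_r$ and uniformly together with the gradients. For the limit $v$, the function $z+v$ is a classical solution.
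\end{proof}

For Osgood moduli we need an approximate right inverse of $P$ in a weighted space. It comes from a Carleman estimate. We use the splitting of Fursikov and Imanuvilov \cite{FI}, and we smooth the coefficients at the scale of the reciprocal frequency, as in \cite{DP,Je}. We say that $a$ has \emph{local modulus} $\omega$ if $\|a\|_\omega$ is finite on each compact subset of $\R^N\times[0,T]$. Below, $\|\cdot\|$ is the $L^2$ norm.

\begin{lem}\label{carleman}
Let $a$ satisfy {\bf A1} and have a local Osgood modulus. Let $\sigma:\R\to[2,\infty)$ be smooth, $s:=|x|-\sigma(t)$ and $\Omega:=Q_R\cap\{s>0\}$. For every $\theta>0$ there are a positive decreasing continuous function $m$ on $[0,\infty)$ with $m(2)\le\theta m(1)$, and a linear map $E:L^2(\Omega)\to W^{2,1}_2(\Omega)$, such that
\[
\bigl\|m(s)\bigl(|PEg-g|+|Eg|+|D_xEg|\bigr)\bigr\|\le\theta\|m(s)g\|.
\]
\end{lem}

\begin{proof}
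We may assume $\omega(1)\ge1$. Averaging $k\omega(1/k)$ over dilations by factors in $[1,2]$, we get a smooth function $\Lambda\ge1$ on $[1,\infty)$ with
\[
k\omega(1/k)\le\Lambda(k)\le2k\omega(1/k),\qquad0\le k\Lambda'\le\Lambda.
\]
For large constants $C_0$ and $k_0$, chosen in this order, define $k,\kappa,\phi$ as functions of $s$ by
\[
k'=\kappa k,\qquad\kappa=C_0\Lambda(k),\qquad k(-1)=k_0,\qquad\phi'=k.
\]
The Osgood condition says that $\int^\infty dk/(k\Lambda)=\infty$, so $k$ is finite for all $s\ge-1$. We have $0\le\kappa'\le\kappa^2$, and $\kappa/k\le2C_0\omega(1/k_0)$ is as small as we wish. Put $m:=e^{-\phi}\kappa^{-1/2}k^{-3/2}$. It decreases, and $m(2)\le e^{-k_0}m(1)$.

Extend $a$ constantly in $t$ beyond $[0,T]$. We work in
\[
\Omega':=\{|x|<R+1,\ -1<t<T+1,\ s>-1\},
\]
where $s$ is smooth and $|D_xs|=1$. Let $\hat a$ be the mollification of $a/2$ in $(x,t)$ at the variable scale $1/k$. Since $|D_{x,t}(1/k)|\le C\kappa/k$ is small,
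\begin{equation}\label{moll}
|\hat a-a/2|\le C\Lambda/k,\qquad|D_{x,t}\hat a|\le C\Lambda.
\end{equation}
Here and below $C$ does not depend on $C_0$ or $k_0$. Let $\hat P:=\partial_t-\dv(\hat aD_x)$. We claim that
\begin{equation}\label{carl}
\|\rho/m\|\le C\|e^\phi\hat P^*\rho\|,\qquad\rho\in\mathcal C_c^\infty(\Omega').
\end{equation}

Put $v:=e^\phi\rho$, $Y:=\hat aD_xs$ and $q:=Y\cdot D_xs\ge1/C$. Then $-e^\phi\hat P^*\rho=S_1+S_2+O(\kappa k)v$, where
\[
S_1:=\dv(\hat aD_xv)+k^2qv,\qquad S_2:=v_t-2kY\cdot D_xv-2\kappa kqv.
\]
We integrate by parts, using \eqref{moll} and
\begin{gather*}
\partial_{x_l}(kY)=\kappa k\,s_{x_l}Y+O(\Lambda k),\\
|D_x(\kappa kq)|\le C\kappa^2k,\qquad|(k^2q)_t|\le C\kappa k^2.
\end{gather*}
Let $\mathcal I:=\int\kappa k(|D_xv|^2+k^2v^2)$. Up to errors of size at most $C(C_0^{-1}+\sup\kappa/k)\mathcal I$, we find
\begin{align*}
\int\dv(\hat aD_xv)\,S_2&=\int\kappa k\bigl(2(Y\cdot D_xv)^2+(-1+2)\,q\,\hat aD_xv\cdot D_xv\bigr),\\
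\int k^2qv\,S_2&=\int(3-2)\kappa k^3q^2v^2.
\end{align*}
In the sums $-1+2$ and $3-2$, the two numbers come from the second and the third term of $S_2$. The term $v_t$ contributes only errors. For large $C_0$ and $k_0$ it follows that
\[
\mathcal I\le C\int S_1S_2\le C\|S_1+S_2\|^2\le C\|e^\phi\hat P^*\rho\|^2+C(\sup\kappa/k)\mathcal I.
\]
Absorbing the last term proves \eqref{carl}.

Extend $g\in L^2(\Omega)$ by zero. By \eqref{carl} and the Riesz theorem, there is a function $w$, linear in $g$, with $\hat Pw=g$ in $\Omega'$ and $\|e^{-\phi}w\|\le C\|mg\|$. Cover $\Omega$ by parabolic cylinders of radius $1/k$ whose doubles lie in $\Omega'$ and have bounded overlap. On each double, $k$ and $e^\phi$ vary by bounded factors, and the rescaled $\hat a$ is uniformly Lipschitz. The interior $W^{2,1}_2$ estimate and the inequality $e^{-\phi}k^{-2}\le m$ give
\[
\bigl\|e^{-\phi}\bigl(|w|+k^{-1}|D_xw|+k^{-2}|D_x^2w|\bigr)\bigr\|_{L^2(\Omega)}\le C\|mg\|.
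\]
By \eqref{moll},
\[
|Pw-g|+|w|+|D_xw|\le C\Lambda k\bigl(|w|+k^{-1}|D_xw|+k^{-2}|D_x^2w|\bigr).
\]
Finally, $m\Lambda k\le e^{-\phi}(\Lambda/k)^{1/2}\le e^{-\phi}(2\omega(1/k_0))^{1/2}$. So $Eg:=w|_\Omega$ has the required property for large $k_0$.
\end{proof}

\begin{thm}\label{osgood}
Under Assumption \ref{as2}, if $a$ has a local Osgood modulus, then \eqref{isaacs} has a classical solution.
\end{thm}

\begin{proof}
Let $n\ge2$ and let $v$ be a solution on $Q_{n+3}$. We will find a solution $v'$ on $Q_{n+4}$ with $\|v'-v\|_{W^{2,1}_2(Q_n)}\le2^{-n}$. Starting from (a) and iterating, we then get a sequence which converges on every $Q_R$, and (b) completes the proof.

Multiply $v$ by a cutoff in $x$ which equals $1$ for $|x|\le n+2$, and regard it as a function on $Q_{n+4}$. Then $F:=\N v\in L^2(Q_{n+4})$ vanishes for $|x|<n+2$. For small $\tau>0$ let $F_1:=F\mathbf 1_{\{t>\tau\}}$. Choose a smooth $\sigma\ge n$ which equals $n+4$ for $t\le\tau/2$ and $n$ for $t\ge\tau$. Apply Lemma \ref{carleman} with $R=n+4$, and note that $F_1=0$ on $\{s<2\}$.

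For small $\theta$, the map
\[
g\mapsto g-\bigl(\N(v+Eg)-\N v\bigr)-F_1
\]
is a $1/2$-contraction in the norm $\|mg\|$. Its fixed point satisfies $\|mg\|\le2m(2)\|F\|$. Hence $w:=Eg$ satisfies
\[
\N(v+w)=F-F_1\ \text{ in }\Omega,\qquad\bigl\||w|+|D_xw|\bigr\|_{L^2(\Omega\cap\{s<1\})}\le2\theta^2\|F\|.
\]
On $\Omega\cap\{s<1\}$ the equation also gives $|Pw|\le C(|w|+|D_xw|)$.

The function $\tilde v:=v+\chi(s)w$ belongs to $W^{2,1}_2(Q_{n+4})$, and it equals $v$ for $|x|\le n$ and for $t\le\tau/2$. We have $\N\tilde v=F-F_1$ outside $\{0<s<1\}$, and therefore
\[
\|\N\tilde v\|\le\|F-F_1\|+C_\tau\theta^2\|F\|.
\]
Choosing first $\tau$ and then $\theta$, we make this arbitrarily small. Now apply (a) with $r=2$ to $\tilde G(p,y,\cdot):=G(D_x\tilde v+p,\tilde v+y,\cdot)-P\tilde v$. Its Lipschitz constant does not depend on $\tau$ or $\theta$. Adding the resulting function to $\tilde v$, we obtain a solution $v'$ on $Q_{n+4}$ with $\|v'-\tilde v\|_{W^{2,1}_2}\le C\|\N\tilde v\|\le2^{-n}$.
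\end{proof}

These solutions need not be value functions. For the heat equation with $\beta=e^{|x|^3}$, none of them is bounded below.

\begin{cor}\label{final}
Let $N\ge4$, $A,B,K\ge0$, $0<T<\infty$, and let $\omega$ be a modulus. The following are equivalent.
\begin{enumerate}
\item Every problem \eqref{isaacs} which satisfies Assumption \ref{as2} and \eqref{growth}, and in which $a$ has local modulus $\omega$, has a classical solution.
\item $T<T^*(A,B,K)$ or $\int_0^1dr/\omega(r)=\infty$.
\end{enumerate}
If (2) fails, there is a linear counterexample with time independent coefficients and $f=0$.
\end{cor}

\begin{proof}
Theorems \ref{short} and \ref{osgood} show that (2) implies (1). Suppose that (2) fails. If $T>T^*$, we apply Theorem \ref{main}.

Let $T=T^*$. For every integer $l\ge1$ we have $T>T^*(A+1/l,B,K)$. So the right hand side of \eqref{FK}, with $A+1/l$ in place of $A$, tends to infinity with $n$. This remains true for $l=l_n$ if $l_n\to\infty$ slowly enough. Use $A+1/l_n$ in \eqref{data} in the $n$th tube. The resulting data satisfy \eqref{growth}, and \eqref{FK} again contradicts \eqref{bounded}.
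\end{proof}

\end{document}
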